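# A Short Proof of Casey's Theorem on How Recurrent Neural Networks Work

Claude

*Autonomous unpublished manuscript*

## Abstract

Casey showed that when a recurrent neural network (RNN) models a deterministic finite automaton (DFA) in spite of noise, each state of the minimal DFA has its own region of phase space, and each loop of the DFA has its own attractor. We give a short, self-contained proof, including the extension to periodic states and arbitrary input strings. The attractor comes from a single greedy construction: go through the rational points of phase space in order, and visit each one that can still be reached. The points that remain reachable forever form the attractor. No trapping regions, minimal invariant sets or appeal to Zorn's lemma are needed.

## 1 General Discussion

A recurrent network can be built to imitate any finite automaton; Omlin and Giles (1996) [10] give one construction. Casey (1995) [2] asked what such networks have in common, however they were obtained. His answer has two parts. If the imitation tolerates noise, then the states of the minimal automaton correspond to disjoint closed regions with nonempty interiors (Theorem 3.1 of [2]). Moreover, whenever an input fixes a state, the map for that input has an attractor belonging to that state (Theorem 3.2 of [2]). The second part is the main theorem, and explains why learning must involve bifurcations. We prove both parts, under the same numbers.

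The theory appeared in journal form in Casey (1996) [3]. A corollary, that noisy networks recognize only regular languages, was given a corrected proof in Casey (1998) [4]. Maass and Orponen (1998) [8] treat that question for more general noise. Our definitions and comparisons refer to the report [2]; we have not examined the proofs in [3].

The difficulty in the main theorem is to produce an attractor. The proof in [2] rests on three lemmas: that attractors are open, that a certain set is a trapping region, and the Wandering Lemma. The last of these uses, without proof, that a trapping region yields an attractor. The closest results that could supply this step concern minimal invariant sets of noisy or set-valued systems. See Araújo (2000) [1], Lamb *et al.* (2015) [7, Proposition 3.2] and Fitzsimmons and Liu (2020) [6, Proposition 2]. The shortest complete route we know through this literature has four stages:

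1. Obtain a minimal closed invariant set by Zorn's lemma.
2. Pass to the open set of its noisy successors.
3. Show that any point of this open set can reach any other.
4. Join such paths into a dense pseudo-orbit, as Casey's definition of an attractor requires.

Our observation is that the fourth stage can be carried out first, without knowing the set, and that the other three are then unnecessary. The set is read off from the pseudo-orbit.

The ingredients are familiar. Our proof of Theorem 3.1 is essentially Casey's, and its idea goes back to Nerode (1958) [9]. Joining paths through a countable dense set is a standard way to build dense orbits. Meeting countably many requirements in turn is the pattern of Baire category arguments, and of the folklore construction of minimal sets from a countable base. The use of an accumulation point below is standard for chain relations; see Cintioli *et al.* (2025) [5], where it prepares an application of Zorn's lemma. The finite analogue of our construction is the well-known fact that a fair walk on a directed graph ends in a terminal strongly connected component. Our contribution is the arrangement of these ideas in Lemma 3.1 and the resulting proof.

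## 2 Definitions

Let $X=[0,1]^N$ with $N\ge 1$. Balls, open sets and boundaries are taken relative to $X$. Fix a noise level $\epsilon>0$, a finite alphabet $\Sigma$, and a start symbol $e\notin\Sigma$.

**Definition 2.1** *An RNN is a family of continuous maps $f_i:X\to X$, for $i\in\Sigma\cup\{e\}$. For a nonempty string $I=i_1\cdots i_n$, the $I$-map is $f_I=f_{i_n}\circ\cdots\circ f_{i_1}$. A run on $I$ from $x_0$ is a sequence $x_0,\dots,x_n$ in $X$ with*
$$|x_t-f_{i_t}(x_{t-1})|<\epsilon\qquad(1\le t\le n).$$
*A run on the empty string consists of $x_0$ alone.*

Let $\mathcal M$ be a DFA over $\Sigma$ with initial state $s$, and write $qI$ for the state reached from $q$ on reading $I$. As in [2], $\mathcal M$ is connected and minimal. Thus every state has the form $sI$, and for $q\ne q'$ there is a string $I$ such that exactly one of $qI$ and $q'I$ is final.

**Definition 2.2** *A cycle of a nonempty string $I\in\Sigma^*$ is a periodic orbit of the map $q\mapsto qI$. If $qI=q$, then $q$ is a fixed state of $I$.*

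Output is read from two disjoint closed subsets of $X$, the accept and reject regions. Write $D_q$ for the accept region if $q$ is final, and for the reject region otherwise.

**Definition 2.3** *The RNN robustly models $\mathcal M$ if, for every $I\in\Sigma^*$, every run on $eI$ ends in $D_{sI}$.*

It makes no difference below whether these runs start anywhere or at a prescribed point. We assume that neither output region is all of $X$. This is automatic when $\mathcal M$ has at least two states, and Example 2 shows why it is needed when $\mathcal M$ has one.

Now consider a single map $f:X\to X$.

**Definition 2.4** *Write $x\to y$ if $|y-f(x)|<\epsilon$. A pseudo-orbit is an infinite sequence $x_0\to x_1\to\cdots$ in $X$. Let $O(x)$ be the set of points reachable from $x$ in one or more steps. The $\epsilon$-chain recurrent set is $\mathcal R_\epsilon=\{x:x\in O(x)\}$.*

Three facts are immediate.

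- **(P1)** $O(x)$ is nonempty and open, being a union of $\epsilon$-balls.
- **(P2)** If $y\in O(x)$, then $O(y)\subseteq O(x)$.
- **(P3)** If $f$ is continuous and $x\to y$, then $x'\to y$ for all $x'$ sufficiently near $x$.

A pseudo-orbit is *dense in* a set $B$ if it visits every neighborhood of every point of $B$ infinitely often.

**Definition 2.5** *A set $A\subseteq\mathcal R_\epsilon$ is a behavior, or $\epsilon$-pseudo-attractor, if*

1. *$A$ contains a pseudo-orbit dense in $A$, and no pseudo-orbit is dense in a set $B$ with $A\subsetneq B\subseteq\mathcal R_\epsilon$; and*
2. *$A$ is a proper subset of its basin, the set of points all of whose pseudo-orbits eventually stay in $A$.*

*A map with more than one behavior is hysteretic.*

This is Definition 2.17 of [2] with two conventions made explicit: the competing sets $B$ lie in $\mathcal R_\epsilon$, and density ignores initial segments. Example 1 shows that the theorem would be false without either one.

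## 3 Results

Assume throughout this section that the RNN robustly models $\mathcal M$. For each state $q$, collect the points from which the network answers as $q$ does:
$$Q_q=\{x\in X:\text{ for all } I\in\Sigma^*,\text{ every run on } I \text{ from } x \text{ ends in } D_{qI}\}.$$

**Theorem 3.1** *The sets $Q_q$ are mutually disjoint and closed, and have nonempty interiors. Moreover, $Q_q\subseteq D_q$, every run on $I$ from a point of $Q_q$ ends in $Q_{qI}$, and every run on $eI$ ends in $Q_{sI}$.*

**Proof:** The empty string gives $Q_q\subseteq D_q$, and the two statements about runs follow by concatenating runs. If $q=sI$, then the endpoints of the runs on $eI$ lie in $Q_q$ and include an $\epsilon$-ball, so $Q_q$ has nonempty interior. If $q\ne q'$, a run from a point of $Q_q\cap Q_{q'}$ on a string distinguishing $q$ from $q'$ would end in both output regions, which is impossible.

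Finally, let $x\notin Q_q$. Either $x$ lies in the open set $X\setminus D_q$, or some run $x,x_1,\dots,x_n$ with $n\ge1$ ends outside the required region. In the second case, (P3) lets us replace $x$ in this run by any nearby point. In both cases a neighborhood of $x$ misses $Q_q$, so $Q_q$ is closed. ■

The next lemma constructs the attractor. It does not use continuity.

**Lemma 3.1 (The Greedy Lemma)** *Let $f:X\to X$ and $x_0\in X$. There is a nonempty open set $A\subseteq O(x_0)$ which contains a pseudo-orbit dense in $A$ and satisfies $O(a)=A$ for all $a\in A$.*

**Proof:** List the points of $X$ with rational coordinates. Start at $x_0$ and go through the list. If the listed point is reachable from the current position, travel to it; otherwise skip it. By (P1), infinitely many rational points are reachable from any position, so this produces an infinite pseudo-orbit $x_0\to x_1\to\cdots$. By (P2) the sets $O(x_t)$ decrease. Put
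$$A=\bigcap_{t\ge0}O(x_t).$$
Some subsequence of $f(x_t)$ converges to a point $z\in X$. Then $z\in O(x_t)$ for infinitely many $t$, so $z\in A$ and $A$ is nonempty. Also, *every rational point of $A$ is visited*, because it was reachable when its turn came.

Let $a\in A$. By (P2), $O(a)\subseteq A$. By (P1), $O(a)$ contains a rational point, which must therefore be some $x_t$. Hence
$$A\subseteq O(x_t)\subseteq O(a)\subseteq A .$$
So $A=O(a)$, this set is open, and the pseudo-orbit stays in it from time $t$ on. That tail visits all but finitely many rational points of $A$, so it is dense in $A$. ■

For the maximality required of a behavior we need one more observation.

**Lemma 3.2** *Let $f$ be continuous, and suppose some pseudo-orbit is dense in $B\subseteq\mathcal R_\epsilon$. Then $B\subseteq O(a)$ for every $a\in B$.*

**Proof:** Since $O(a)$ is a neighborhood of $a$, the pseudo-orbit enters it, and by (P2) stays there. So any $b\in B$ has points of $O(a)$ arbitrarily near it. Take a loop $b\to b_1\to\cdots\to b$. By (P3), its first point can be replaced by a point of $O(a)$. Hence $b\in O(a)$. ■

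We can now prove the main theorem. For a set $C$ of states, write $Q_C=\bigcup_{q\in C}Q_q$.

**Theorem 3.2** *Let $I\in\Sigma^*$ be nonempty. For each cycle $C$ of $I$, the $I$-map has a behavior contained in $Q_C$, and every behavior of the $I$-map that meets $Q_C$ is contained in $Q_C$.*

*In particular, distinct fixed states of $I$ have disjoint behaviors, and each such behavior lies in the accept region if its state is final and in the reject region otherwise.*

**Proof:** Put $f=f_I$. A step $x\to y$ is realized by a run on $I$ with noise at the last symbol only. So by Theorem 3.1,
$$O(x)\subseteq Q_C\quad\text{for all } x\in Q_C. \tag{$*$}$$
Apply Lemma 3.1 at any $x_0\in Q_C$. The resulting set $A$ lies in $Q_C$ by $(*)$, and lies in $\mathcal R_\epsilon$ because $a\in A=O(a)$ for each of its points. We check the two conditions of Definition 2.5.

(1) The set $A$ contains a dense pseudo-orbit. If some pseudo-orbit is dense in $B$, where $A\subseteq B\subseteq\mathcal R_\epsilon$, then Lemma 3.2 with any $a\in A$ gives $B\subseteq O(a)=A$.

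(2) No pseudo-orbit leaves $A$, so $A$ lies in its basin. The connected space $X$ is not a finite disjoint union of proper closed subsets, so $Q_C\ne X$ and hence $A\neq X$. By connectedness again, the nonempty open set $A$ has a boundary point $b\notin A$. If $b\to y$, then (P3) gives $a\to y$ for some $a\in A$, so $y\in A$. Thus $b$ also lies in the basin.

So $A$ is a behavior. If any behavior $B$ contains a point $a\in Q_C$, then $B\subseteq O(a)\subseteq Q_C$ by Lemma 3.2 and $(*)$. The last assertion follows because the $Q_q$ are disjoint and $Q_q\subseteq D_q$. ■

Taking $I$ to be one symbol and $C$ one state gives Theorem 3.2 of [2], together with the statement following it about the location of behaviors. The generalizations indicated there are also included. A period $n$ state orbit of a symbol $i$ is a cycle of $i$ and consists of $n$ fixed states of $i^n$. It therefore gives a behavior of $f_i$ and $n$ disjoint behaviors of $f_i^n$. The "fake" periodic orbits of [2] begin at fixed states of strings that contain different symbols.

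**Corollary 3.1** *If $I$ has at least two cycles, then the $I$-map is hysteretic and is not a contraction.*

**Proof:** Distinct cycles are disjoint, so Theorem 3.2 gives two disjoint behaviors. A contraction has at most one, by Lemma 7.1 of the appendix. ■

In a logistic network with sufficiently small weights, every $I$-map is a contraction. If such a network learns to model robustly a DFA in which $I$ has two cycles, the number of behaviors of the $I$-map must therefore change during training. This is the bifurcation announced in [2].

## 4 Examples

These examples illustrate the construction and account for the conventions of Section 2. The proofs above do not depend on them.

### 4.1 Example 1

Take $N=1$ and $\epsilon=0.2$, with reject region $[0,0.2]$ and accept region $[0.8,1]$. Let $f_e\equiv0$ and $f_1\equiv1$. Let $f_0$ equal $0$ on $[0,0.45]$, equal $1$ on $[0.55,1]$, and be linear in between. This RNN robustly models the two-state DFA for the strings containing a 1. Both states are fixed by the symbol 0. For $f_0$, the greedy construction gives $A=[0,0.2)$ when started at $0$, and $(0.8,1]$ when started at $1$.

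Since $O(0.2)=A$, the point $0.2$ is not in $\mathcal R_\epsilon$. So any behavior in the reject region must be a subset of $A$.

If competing sets were allowed to leave $\mathcal R_\epsilon$, then $B=[0,0.2]$ would prevent every subset of $A$ from being maximal. If a single visit counted toward density, then $B=A\cup\{0.48\}$ would do the same. Indeed $f_0(0.48)=0.3$, so $0.48\to0.48$ and $0.48\to0.15\in A$. Thus $B\subseteq\mathcal R_\epsilon$, and a pseudo-orbit can start at $0.48$ and then fill out $A$. Under either alternative reading, the nonfinal state would have no behavior in the reject region.

### 4.2 Example 2

Let $\mathcal M$ have a single, final state, let the accept region be all of $X$, and let every $f_i$ be the identity. Then $O(x)=X$ for all $x$, so only $X$ satisfies condition (1) of Definition 2.5, and $X$ fails condition (2). There is no behavior, which is why output regions equal to $X$ are excluded.

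## 5 DFA Extraction

The facts underlying the discussion of extraction in [2] now follow directly.

**Corollary 5.1** *Suppose the RNN robustly models $\mathcal M$.*

1. *In any partition of $X$ into cells of sufficiently small diameter, no cell meets two of the sets $Q_q$.*
2. *If a behavior of the $I$-map contains the endpoint of a run on $eJ$, then $sJ$ lies on a cycle of $I$.*

**Proof:** The $Q_q$ are finitely many disjoint compact sets, so the distances between them have a positive lower bound. This gives (1). For (2), the endpoint $x$ lies in $Q_{sJ}$. It returns to itself in some number $m\ge1$ of noisy steps of $f_I$, so it also lies in $Q_{sJI^m}$. Disjointness gives $sJI^m=sJ$. ■

## 6 Conclusions

The automaton enters the proof only by supplying disjoint regions that noise cannot escape. Inside such a region, one pseudo-orbit determines the attractor, shows that its points all reach one another, and serves as its dense orbit. Beyond continuity of the maps, the main theorem uses only three facts about the cube: its rational points are countable and dense, its sequences have convergent subsequences, and it is connected.

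## 7 Appendix

The following lemma is used only in Corollary 3.1. Its counterpart for minimal invariant sets is Lemma 3.3 of Lamb *et al.* (2015) [7].

**Lemma 7.1** *A contraction $f:X\to X$ has at most one behavior.*

**Proof:** By the contraction mapping theorem, all true orbits converge to one fixed point $p$. Hence $p\in O(x)$ for every $x$. A set $A$ given by Lemma 3.1 therefore contains $p$ and equals $O(p)$.

Let $B$ be a behavior. It is nonempty, since the empty set equals its own basin. From a point of $B$ there is a pseudo-orbit that travels to $p$ and stays there, so $p\in B$ by condition (2). Lemma 3.2 gives $B\subseteq O(p)=A$. Since $A\subseteq\mathcal R_\epsilon$ has a dense pseudo-orbit, condition (1) forces $B=A$. ■
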